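# The Expansion Ratio in Nearest Neighbor Search: Base 3 and Exponent 8/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger and Ruhl showed that nearest neighbors among $n$ points can be found with $c^{O(1)}\log n$ distance evaluations if doubling the radius of a ball multiplies its size by at most $c$. We ask how far the dependence on growth can be reduced, and find that the answer is sensitive to the ratio of radii at which growth is measured. We count only distance evaluations at query time. Preprocessing, space and other computation are free.

If balls grow by a factor $O(\lambda^D)$ at every ratio $\lambda$, the worst-case cost is $3^D\log n$, up to a factor $O(D)$. If in addition all balls of equal radius have comparable size, the base becomes 2.

If growth is bounded by $c$ at a single ratio $\lambda\in[\sqrt3,3)$, random sampling uses $O(c^2\log n)$ evaluations. We show that the exponent 2 is optimal for $\lambda<1+\sqrt2$, and give an algorithm that beats it for every $\lambda>1+\sqrt2$. For $2.98\le\lambda<3$ the optimal exponent is exactly $8/5$. At $\lambda=3$ it jumps to 1.

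## 1. INTRODUCTION

When a distance is a network measurement or an alignment of two sequences, a search is only as cheap as the number of distances it evaluates. In an arbitrary metric, that number can be linear in the size of the data. Karger and Ruhl [6] made it logarithmic by restricting the growth of balls, at the price of a factor polynomial in the growth rate. They compare radii $r$ and $2r$, and remark that another constant would serve as well. This is true as long as the polynomial is left unspecified. Here we study the best possible polynomial.

Formally, let $(M,d)$ be a metric space and $S\subseteq M$ a set of $n$ points. An algorithm knows all distances within $S$. Given a query $q\in M$, it may *probe* a point $z\in S$ to learn $d(q,z)$, and it must output a point of $S$ nearest to $q$. Its cost is the number of probes. We write $B_x(r)$ and $B^\circ_x(r)$ for the sets of points of $S$ at distance at most $r$, and less than $r$, from $x$. Logarithms are binary.

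**Definition 1 (Rate at a Ratio)**
*Fix a threshold $\rho\ge1$. The set $S$ has* rate $c\ge1$ at ratio $\lambda>1$ *if for all $x\in M$ and $r>0$,*
$$|B_x(\lambda r)|\le c\cdot\max(\rho,|B_x(r)|).$$

For $\lambda=2$ this implies the $(\rho,c)$-expansion of [6], and it is equivalent to it when $\rho$ is an integer and there are no ties. Taking limits gives the same inequality for open balls.

The examples that motivate the definition, such as well-spread points in a $D$-dimensional torus, satisfy it at all ratios at once. They also look alike from all centers.

**Definition 2 (Smooth Growth)**
*The set $S$ has* growth dimension $D$ *if it has rate $8\lambda^D$ at every ratio $\lambda>1$. It has* imbalance $H\ge1$ *if $|B_x(r)|\le 8H\max(\rho,|B_y(r)|)$ for all $x,y\in M$ and $r>0$.*

Any larger constant could replace the 8.

**Our results.** The upper bounds below allow $\rho=O(\log n)$ and hold with high probability for an algorithm that is always correct. The lower bounds hold with $\rho=1$, for randomized algorithms that succeed with probability $1/2$.

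For growth dimension $D$ and imbalance $H$, put $\kappa=\min(3^D,H2^D)$. Sampling uses $O(\kappa\log n)$ probes. For every integer $D\ge4$ we construct arbitrarily large spaces that require $\Omega(\kappa\log n/D)$ probes (Theorem 5). The hard queries belong to $S$, so the bound also applies to approximate search with any factor. For $H=1$, every ball of radius $1\le r\le n^{1/D}$ in these spaces has between $r^D/2$ and $4r^D$ points.

For a single ratio, let $\alpha(\lambda)$ be the infimum of the exponents $\alpha$ for which $O(c^\alpha\log n)$ probes always suffice. We prove the following.

| Ratio | Optimal exponent | Lower bound | Upper bound |
|---|---|---|---|
| $\lambda=3^{1/k}$, $k\in\mathbb N$ | $k$ | Corollary 9 | Corollary 4 |
| $\sqrt3\le\lambda<1+\sqrt2$ | $2$ | Theorem 11 | Corollary 4 |
| $1+\sqrt2<\lambda<3$ | in $[8/5,\,2)$ | Theorem 12 | Theorem 14 |
| $2.98\le\lambda<3$ | $8/5$ | Theorem 12 | Theorem 15 |
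| $\lambda\ge3$ | $1$ | $\lfloor c\rfloor$ equidistant points | Corollary 4 |

Thus the sampling bound is essentially optimal under smooth growth, and at the ratio 2 of [6]. Between $1+\sqrt2$ and 3 it can be improved by a power of $c$. The improvement comes from probes that are chosen to eliminate candidates, even though they may be far from the query.

**Related Work.** The metric skip list of [6] is based on drawing $3c^3$ samples per step, where $c$ is the rate at ratio 2. In growth dimension $D$ this is of order $8^D$. Navigating nets [7] and cover trees [1] also have query cost $c^{O(1)}\log n$. The bound stated in [1] is $O(c^{12}\log n)$, and Elkin and Kurlin [5] gave a corrected analysis for a compressed version of the tree. Ding et al. [3] recently parallelized metric skip lists. Clarkson [2] surveys the underlying notions of dimension. The all-ratios condition appears in work of Vol'berg and Konyagin on doubling measures [10].

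The closest lower bounds are those of Krauthgamer and Lee [7, 8]. They hide a nearest neighbor behind a distance oracle and show that exponential dependence on the doubling dimension is necessary. We know of no published result that determines the base under smooth growth, or describes how the exponent varies with the ratio.

We use three existing ideas. Sampling near the best point so far is from [6], and Corollary 4 is only that argument with its slack removed. Discarding candidates by the triangle inequality is the rule of Vidal's AESA [9]. Lemma 8 is a large-alphabet version of the standard LeadingOnes lower bound [4]. The hard spaces and the analysis in section 5 are the contribution of this paper.

**Outline.** Section 2 gives the algorithm behind all our upper bounds. Sections 3 and 4 construct hard spaces for smooth growth and for a single ratio. Section 5 shows when the algorithm beats the sampling bound.

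## 2. SAMPLING AND PRUNING

The algorithm maintains the set $Y$ of points that might still be closer to $q$ than the best point probed. It has one parameter $\beta\in(0,1)$, which matters only in section 5.

SEARCH($q$)
&emsp;probe any point of $S$
&emsp;**repeat**
&emsp;&emsp;**let** $p$ = a probed point closest to $q$, and $r=d(q,p)$
&emsp;&emsp;**let** $Y=\{y\in S: |d(q,z)-d(y,z)|<r \text{ for all probed } z\}$
&emsp;&emsp;**if** $Y=\emptyset$ **then return** $p$
&emsp;&emsp;**let** $y$ = a uniformly random point of $Y$
&emsp;&emsp;**let** $z_1$ = a point of $B_y(\beta r)$ maximizing $|Y\cap B_{z_1}(\beta r)|$
&emsp;&emsp;**let** $z_2$ = a uniformly random point of $B_p(4r)$
&emsp;&emsp;probe $y$, $z_1$ and $z_2$

The triangle inequality gives
$$B^\circ_q(r)\subseteq Y\subseteq B^\circ_p(2r)\subseteq B^\circ_q(3r).\tag{1}$$
The set $Y$ never grows, and it loses $y$ in each round. So the algorithm terminates, and by (1) its answer is correct. In any given round, we write $m=\max(\rho,|B^\circ_q(r)|)$.

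**Lemma 3 (Progress Lemma)**
*Let $E\ge1$. Suppose that whenever a round starts with $|Y|>Em$, the expected number of points leaving $Y$ in that round is at least $|Y|/(8E)$. Then* SEARCH *uses $O(E(\rho+\log n))$ probes with high probability.*

**Proof:** Let $k=|B_q^\circ(r)|$ and $\Phi=(k+1)|Y|\le n^2$. Neither factor ever increases. We claim that a round with $|Y|>E\rho$ multiplies $\Phi$ by at most $1-1/(8E)$ in expectation.

If $|Y|>Em$, this follows from the hypothesis. Otherwise $m=k$ and $|Y|\le Ek$. Then with probability at least $1/(2E)$, the point $y$ is among the $\lceil k/2\rceil$ points closest to $q$, and probing it at least halves $k+1$. This proves the claim.

Hence the probability that $|Y|>E\rho$ after $t$ rounds is at most $n^2(1-1/(8E))^t$. Once $|Y|\le E\rho$, at most $E\rho$ rounds remain. □

**Corollary 4 (Sampling Bound)**
SEARCH *uses $O(E(\rho+\log n))$ probes with high probability, where*

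*(i) $E=c^{\lceil\log_\lambda3\rceil}$, if $S$ has rate $c$ at ratio $\lambda$;*

*(ii) $E=64\min(3^D,H2^D)$, if $S$ has growth dimension $D$ and imbalance $H$.*

**Proof:** By (1), $|Y|\le|B_q^\circ(3r)|$, which is at most $c^{\lceil\log_\lambda3\rceil}m$ in case (i) and $8\cdot3^Dm$ in case (ii). In case (ii) we also have $|Y|\le|B_p^\circ(2r)|\le8H\max(\rho,|B_q^\circ(2r)|)\le64H2^Dm$. So no round has $|Y|>Em$, and Lemma 3 applies. □

## 3. A LOWER BOUND FOR SMOOTH GROWTH

We now show that the constant 3 in (1) is a property of the search problem itself.

**Theorem 5**
*Let $D\ge4$ be an integer, $H\ge1$, and $\kappa=\min(3^D,H2^D)$. For infinitely many $n$ there is an $n$-point space $M=S$, with growth dimension $D$ and imbalance $H$ for $\rho=1$, on which success probability $1/2$ requires $\Omega(\kappa\log n/D)$ probes. If $H=1$, then $r^D/2\le|B_x(r)|\le4r^D$ for all $x$ and all $1\le r\le n^{1/D}$.*

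The space will consist of many interchangeable *rows* and one *hub*. Finding the row of the query is an unstructured search. The difficulty is that a large family of rows tends to enter a ball all at once, which violates smooth growth. We arrange that a point meets its own row gradually up to radius 1, the hub between radii 1 and 2, and the other rows between radii 2 and 3.

### 3.1 The construction

Replace $H$ by the largest power of two not exceeding $\min(H,(3/2)^D)$. Put
$$\gamma=2H^{1/D}\in[2,3],\qquad K=2\gamma^D-2^D.$$
Then $K$ is an integer, $K\ge16$, and $\kappa/2\le\gamma^D\le K\le2\gamma^D$.

Let $U_k$ be the ultrametric on $\{0,1\}^k$ in which two strings whose last difference is at position $j$ have distance $2^{j/D}$. A ball of radius $r$ in $U_k$ has at most $\max(1,r^D)$ points, and at least half that many if $r\le2^{k/D}$.

A *column* is a string in $\{0,1\}^D$. For columns $a,a'$ let $\sigma(a,a')=\frac12\cdot2^{j/D}$, where $j$ is the position of their last difference, and $j=0$ if they are equal. Thus $\frac12\le\sigma\le1$, and $\sigma(a,a'')\le\max(\sigma(a,a'),\sigma(a',a''))$.

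We define spaces $S_0,S_1,\dots$ such that $|S_L|$ is a power of two and $S_L$ has diameter at most $|S_L|^{1/D}$. The space $S_0$ is one point. Given $S_L$, let $R=2|S_L|^{1/D}$. The space $S_{L+1}$ has the following $K+1$ *parts*.

**Rows.** Each of the $K$ rows contains one copy of $S_L$ for each column, and so has $R^D$ points. Points in the same copy keep their distance, which is at most $R/2$. Points in different columns of a row have distance $R\sigma$, where $\sigma$ is evaluated on their columns.

**Hub.** The hub is $U_k$ with $2^k=2^DR^D$ and with all distances multiplied by $2/\gamma$. The last $D$ bits of a hub point are its column. Hub points in different columns then have distance $(4/\gamma)R\sigma\ge R\sigma$. The diameter of the hub is $(4/\gamma)R\in[R,2R]$.

For points in different parts, we set
$$d(x,y)=\begin{cases}2R\,\sigma(x,y)&\text{if one of them is in the hub,}\\ R\max(2,\gamma\,\sigma(x,y))&\text{otherwise.}\end{cases}$$
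We have $|S_{L+1}|=2\gamma^DR^D=2H4^D|S_L|$, and the diameter is at most $\gamma R$. So both requirements on $S_{L+1}$ are met.

**Lemma 6**
*$S_{L+1}$ is a metric space.*

**Proof:** Each part is a metric space. Scale so that $R=1$. We check $d(x,z)\le d(x,y)+d(y,z)$ when the three points are not in one part.

If $x$ and $z$ share a part, the left side is at most 2 and the right side is at least 2.

Suppose $x$ and $y$ share a part; the case of $y$ and $z$ is symmetric. If $\sigma(x,z)\le\sigma(y,z)$, then $d(x,z)\le d(y,z)$. Otherwise put $s=\sigma(x,z)>\frac12$. Then $\sigma(x,y)\ge s$, so $d(x,y)\ge s$. Since $\gamma\le3$ and $s\le1$,
$$d(x,z)-d(y,z)\le\max(2s-1,\ \gamma s-2)\le s.$$

Finally, suppose all three parts differ. If $y$ is in a row, the right side is at least $2+1\ge\gamma$. If $y$ is in the hub, it is at least $2\sigma(x,z)+1\ge\max(2,3\sigma(x,z))$. □

### 3.2 Ball sizes

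**Lemma 7**
*For every $x\in S_L$ there is a non-increasing function $\theta:(0,|S_L|^{1/D}]\to[1,H]$ such that, with $v(r)=\max(1,\theta(r)r^D)$,*
$$v(r)/2\le|B_x(r)|\le4v(r).$$

**Proof:** For $S_0$ take $\theta=1$. Now consider $x\in S_{L+1}$ and write $r=sR$, where $s\le2^{1/D}\gamma$. Let $\phi(s)$ be the fraction of columns $a'$ with $\sigma(a,a')\le s$, which is independent of $a$. Always $\phi(s)\le s^D$, and $\phi(s)\ge s^D/2$ for $\frac12\le s\le1$.

Let $x$ be in a row. For $s\le\frac12$ the ball stays in its copy of $S_L$, and we keep the old $\theta$. For $s>\frac12$ set $\theta=1$. Here
$$|B_x(r)|/R^D=\phi(s)+2^D\phi(s/2)+(K-1)\,\phi(s/\gamma)\,\mathbf 1[s\ge2]\ \le\ 4s^D.$$
The lower bound $s^D/2$ is supplied by the first term for $s\le1$, by the second for $1\le s\le2$, and by the first and third together for $2\le s\le\gamma$. For $s\ge\gamma$ the sum is $2\gamma^D\ge s^D$.

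Let $x$ be in the hub. For $s\le2$ set $\theta=H$. The hub contributes at most $v(r)$ points, and at least $v(r)/2$ if $s\le1$. The rows contribute $KR^D\phi(s/2)$ points. This is at most $2v(r)$, and at least $v(r)/2$ if $1\le s\le2$. For $s>2$ the ball is the whole space, of size $2\gamma^DR^D$, and $\theta=\max(1,(\gamma/s)^D)$ works. □

Since $v(\lambda r)\le\lambda^Dv(r)$, and balls stop growing at radius $|S_L|^{1/D}$, the space $S_L$ has growth dimension $D$. Since $1\le\theta\le H$, it has imbalance $H$. For $H=1$ we get the ball sizes claimed in Theorem 5.

### 3.3 The cost of a search

**Lemma 8**
*Let $K\ge12$ and $L\ge1$, and let $w\in\{1,\dots,K\}^L$ be uniformly random. An algorithm may submit strings and learn the length of their longest common prefix with $w$. With $T\le KL/12$ submissions, it identifies $w$ with probability less than $1/2$.*

**Proof:** Fix the random bits and assume there are exactly $T$ submissions. The sequence of running maxima of the answers determines the whole execution. Indeed, when the maximum is $\ell$, the first $\ell$ letters of $w$ are known. The next answer is either the new maximum or can be computed from these letters. The number of such sequences, and hence of outputs, is at most
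$$\binom{T+L}{L}\le\big(e(1+T/L)\big)^L\le(eK/6)^L<K^L/2.\qquad\square$$

**Proof of Theorem 5:** Give each point of $S_L$ an *address*. For a hub point, or the point of $S_0$, it is empty. For a point in row $i$, it is $i$ followed by the point's address in its copy of $S_{L-1}$. For $w\in\{1,\dots,K\}^L$, let $q_w$ be the point with address $w$ that uses the all-zero column at every level.

For fixed $z$, the distance $d(q_w,z)$ is determined by the length of the common prefix of $w$ and the address of $z$. To see this, note that a hub point has the same distance to all $q_w$. For a point in row $i$, the distance depends only on its column and on whether $i=w_1$, unless $i=w_1$ and the column is zero. In that case we apply induction.

So probes can be simulated by the submissions of Lemma 8. The nearest neighbor of $q_w$ is $q_w$ itself, which reveals $w$. Thus more than $KL/12$ probes are needed. Finally, $n=(2H4^D)^L\le(2\cdot6^D)^L\le2^{3DL}$, so $L\ge\log n/(3D)$. □

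**Corollary 9**
*For every $\lambda>1$, $\ \log_\lambda3\le\alpha(\lambda)\le\lceil\log_\lambda3\rceil$.*

**Proof:** Apply Theorem 5 with $D=\lfloor\log_\lambda(c/8)\rfloor$ and $H=(3/2)^D$, and Corollary 4(i). □

## 4. LOWER BOUNDS FOR A SINGLE RATIO

When only one ratio is constrained, balls may grow in large jumps, and Corollary 9 can be strengthened. The instances in this section have $n=c^{O(1)}$, so no power of $\log n$ can make up for a smaller exponent.

### 4.1 Hiding a target

We describe $S$ by a connected graph with edge lengths at least 3 and positive integer vertex weights. A vertex of weight $w$ stands for a cluster of $w$ points at mutual distance 1. Points in different clusters are at the shortest-path distance of their vertices.

**Lemma 10 (Hiding Lemma)**
*Suppose the graph has a vertex $p$ and vertices $t_1,\dots,t_K$ of weight 1 at distance 8 from $p$. Suppose there are disjoint vertex sets $T_i\ni t_i$, not containing $p$, such that*
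$$d(t_i,z)\ge d(p,z)\quad\text{for all vertices } z\notin T_i.\tag{2}$$
*Then for any $0<\varepsilon\le1$ the metric extends to queries $q_1,\dots,q_K$ with $d(q_i,z)=4+\varepsilon$ for $z$ in the cluster $p$, and*
$$d(q_i,z)=4+\min(d(t_i,z),d(p,z))$$
*for all other $z\in S$. Success probability $1/2$ on these queries requires at least $K/2-1$ probes.*

**Proof:** Join a new vertex $q_i$ to $p$ and to $t_i$ by edges of length 4. No old distance changes. Then raise the distances from the $q_i$ to the cluster $p$ to $4+\varepsilon$. This preserves the triangle inequality, since every two-step route from $q_i$ has length at least 5.

The unique nearest neighbor of $q_i$ is $t_i$. By (2), a probe outside $T_i$ receives a default answer that does not depend on $i$. Fix the random bits and run the algorithm on default answers. With $T$ probes and one output it touches at most $T+1$ of the sets $T_i$, and it fails for all other $i$. □

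### 4.2 Ratios below $1+\sqrt2$

A plain star satisfies (2). But a leaf of the star has no other point within distance less than 8, and all leaves within distance 16. At ratios above 2 its rate is therefore at least $K$. To avoid this, we put additional points near the targets.

**Theorem 11**
*For every $1<\lambda<1+\sqrt2$ and integer $N\ge2$, there is an instance with at most $3N^2$ points and rate $3N$ at ratio $\lambda$, for $\rho=1$, on which success probability $1/2$ requires $N^2/2-1$ probes.*

**Proof:** Let $\ell=4\sqrt2$. Take a vertex $p$ of weight $N$ and $N$ groups. Each group consists of a vertex $b$ of weight $N$ and $N$ targets of weight 1. Join every target to $p$ with length 8. Join each $b$ to $p$, and to the targets of its group, with length $\ell$. A target is at distance at least $\ell$ from every $b$, and at least $2\ell>8$ from every other target. So (2) holds with $T_i=\{t_i\}$.

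Since $n\le3N^2$, it suffices to find for each center $x$ a radius $a$ with $|B_x(a)|\ge N$ and $|B^\circ_x(\lambda a)|\le3N$. In a cluster of weight $N$, take $a=1$. For a target, take $a=\ell$, since all other groups are at distance at least $8+\ell=(1+\sqrt2)\ell$. For $q_i$, take $a=4+\varepsilon$ with $\varepsilon$ small enough that $\lambda a\le4(1+\sqrt2)=4+\ell$. Only $t_i$ and the cluster $p$ are closer to $q_i$ than that. □

### 4.3 Ratios below 3

For larger ratios, the query sees the added points too early. The next construction uses fewer such points, and shares them among nested groups of targets.

**Theorem 12**
*For every $1<\lambda<3$ and integer $N\ge2$, there is an instance with at most $7N^9$ points and rate $c=7N^5$ at ratio $\lambda$, for $\rho=1$, on which success probability $1/2$ requires $N^8/2-1=\Omega(c^{8/5})$ probes.*

**Proof:** Vertices are labeled by words $u$ over an alphabet of size $N$. We write $u[k]$ for the prefix of length $k$. Each line of the table gives one vertex for every word of the stated length.

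| Vertex | Label length | Weight | Edges |
|---|---|---|---|
| $p$ | 0 | $N^4$ | |
| $h_u$ | $k=1,2,3$ | $N^{5-k}$ | length 4 to $p$ |
| $b_u$ | 4 | $N^4$ | length 8 to $p$ |
| $t_u$ | 8 | 1 | length $7-k$ to $h_{u[k]}$, for $k=1,2,3$ |
| $s_u$ | 8 | $N$ | length 3 to $t_u$, length 5 to $b_{u[4]}$ |

Call $p$ and the $h_u$ *gates*, and call the label length of a gate its *level*. The gates hold at most $4N^5$ points. A prefix of length $\ell\le4$ is shared by $2N^{8-\ell}$ points of types $t$ and $b$, and by $N^{9-\ell}$ points of type $s$. In particular $n\le7N^9$.

*Distances.* Identifying all vertices with the same type and label length gives a graph on seven vertices, whose distances are lower bounds for ours. It shows that a gate of level $k$ is at distance at least $g_k$ from every $t$ and $b$, and at least $g_k+3$ from every $s$, where
$$(g_0,g_1,g_2,g_3)=(8,6,5,4).$$
It also shows that every $t$ is at distance at least 8 from every $b$. The distances from $p$ to the types $h,b,t,s$ are exactly $4,8,8,11$.

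Take $T_u=\{t_u,s_u\}$. A path from $t_u$ leaves $T_u$ at some $h$ or some $b$. So $t_u$ is at distance at least 4 from every $h$, at least 8 from every $b$ and every other $t$, and at least $\min(4+7,\,8+5)=11$ from every other $s$. This is (2). We apply Lemma 10 with $\lambda(4+\varepsilon)\le12$ and obtain the probe bound.

*Growth at the queries.* The ball $B^\circ_{q_u}(12)$ contains only gates and $T_u$, and so has at most $7N^5$ points. This handles $r<4+\varepsilon$. For $r\ge4+\varepsilon$ we have $|B_{q_u}(r)|\ge N^4\ge n/c$.

*Growth at the points of $S$.* For each $x\in S$ we give radii $a_1\le a_2\le a_3\le a_4$ with
$$|B_x(a_j)|\ge N^j\quad\text{and}\quad|B^\circ_x(3a_j)|\le7N^{j+4}.\tag{3}$$
This suffices: if exactly $j$ of the radii are at most $r$, then $|B_x(r)|\ge N^j$ and $|B_x(\lambda r)|\le7N^{j+5}$.

| Location of $x$ | $(a_1,a_2,a_3,a_4)$ |
|---|---|
| a cluster of weight $N^4$ | $(1,1,1,1)$ |
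| $t_u$ | $(3,4,5,6)$ |
| $s_u$ | $(1,5,5,5)$ |
| $h_u$ of level 2 or 3 | $(1,1,4,4)$ |

The first inequality in (3) always follows from the weight of the cluster of $x$ or of an adjacent cluster. The second is clear when $a_j=1$, because $B^\circ_x(3)$ is a single cluster.

For the other cases, observe that each edge joins two labels of which one is a prefix of the other. So for $k\le3$, a path that leaves the set of labels starting with $u[k+1]$ must visit a gate of level at most $k$.

Let $x=t_u$. A point of type $t$ or $b$ at distance less than $2g_k$, or of type $s$ at distance less than $2g_k+3$, therefore has prefix $u[k+1]$. In the open balls of radii $9,12,15,18$, points of types $t$ and $b$ thus share prefixes with $u$ of lengths $3,2,1,0$, respectively. For type $s$ the lengths are $4,3,2,1$. The $j$-th of these balls has at most $3N^{j+4}+4N^5\le7N^{j+4}$ points.

Let $x\in s_u$. All the distance bounds of the preceding paragraph increase by 3, so $|B^\circ_x(15)|\le7N^6$.

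Let $x\in h_u$, of level 2 or 3. A path to a non-gate without prefix $u[2]$ passes through $p$ or through a gate of level 1. Its length is at least $4+8$ or $8+6$, respectively. So $|B^\circ_x(12)|\le4N^5+3N^7\le7N^7$. This proves (3) in all cases. □

## 5. BEATING THE SAMPLING BOUND

In this section $S$ has rate $c$ at a ratio $\lambda\in(1+\sqrt2,3)$, and SEARCH runs with $\beta=(\lambda-1)/2$. We verify the hypothesis of the Progress Lemma for values of $E$ well below $c^2$.

Fix $E\ge4c$ and a round with $|Y|>Em$. Scale distances so that $r=1$, and put
$$W=B_q^\circ(\lambda),\qquad X=B_p(4),\qquad\mu_y(R)=|B_y(R)|/m,\qquad\nu(F)=|F|/|Y|.$$
Then $|W|\le cm$. Since $X\subseteq B_q(5)$ and $5<\lambda^2$, also $|X|\le c^2m$. For $y\in Y$, (1) gives $Y\subseteq B_y(4)$ and $B_y(2)\subseteq X$. Finally, $\rho\le m$ implies
$$\mu_y(\lambda R)\le c\max(1,\mu_y(R)).\tag{4}$$

### 5.1 The structure of a slow round

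**Lemma 13 (Core Lemma)**
*If the expected number of points leaving $Y$ is less than $|Y|/(8E)$, then there is a set $G\subseteq Y$ with $\nu(G)\ge1/2$ such that*

*(a) every ball $B_z(\beta)$ with $z\in S$ contains at most $|Y|/E$ points of $G$;*

*(b) for every $y\in G$, all but at most $c^2m/E$ points $z\in X$ satisfy $|d(y,z)-d(q,z)|<1$.*

**Proof:** Call $y\in Y\setminus W$ *crowded* if $|Y\cap B_z(\beta)|\ge|Y|/E$ for some $z\in B_y(\beta)$. If the algorithm draws a crowded $y$, then $d(q,z_1)\ge\lambda-\beta=1+\beta$. Probing $z_1$ then removes all of $Y\cap B_{z_1}(\beta)$, which is at least $|Y|/E$ points. So fewer than $|Y|/8$ points are crowded.

Call $y\in Y$ *exposed* if it violates the condition in (b). Since $|X|\le c^2m$, probing $z_2$ removes an exposed point with probability at least $1/E$. So fewer than $|Y|/8$ points are exposed.

Let $G$ consist of the points of $Y\setminus W$ that are neither crowded nor exposed. It satisfies (a) and (b). As $|W|\le cm\le|Y|/4$, we have $\nu(G)\ge1/2$. □

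We call such a set $G$ a *core*. By (a), small balls around its points overlap little. By (b), somewhat larger balls lie mostly near $q$, where there are few points, so they must overlap a great deal. We show that growth at ratio $\lambda$ cannot reconcile the two.

### 5.2 Ratios above $1+\sqrt2$

**Theorem 14**
*For every $\lambda\in(1+\sqrt2,3)$ there is an $\eta>0$ such that, on sets with rate $c$ at ratio $\lambda$,* SEARCH *uses $O_\lambda(c^{2-\eta}(\rho+\log n))$ probes with high probability.*

**Proof:** Define $R_0=\beta$ and
$$R_{j+1}=\min\big\{\,4/\lambda,\ \ \lambda R_j/2,\ \ \max(\lambda-1,\lambda R_j-2)\,\big\}.$$
For all $R$ we have $\max(\lambda-1,\lambda R-2)\ge R+(\lambda-2-1/\lambda)$, and the quantity in parentheses is positive because $\lambda>1+\sqrt2$. Also $\lambda/2>1$. Hence $R_J=4/\lambda$ for some $J$ depending only on $\lambda$.

Let $\eta=2^{-J-2}$, $Z=c^\eta$ and $E=c^2/Z$. By Corollary 4 we may assume that $c$ is large, so that $E\ge4c$. By Lemmas 3 and 13 it suffices to show that no core $G$ exists.

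Suppose one does. We construct sets $G_j\subseteq G$ with $\nu(G_j)\ge2^{-j-2}$ such that $\mu_y(R_j)\le K_j$ for all $y\in G_j$, where
$$K_0=4Z,\qquad K_{j+1}=2^{j+5}ZK_j^2.$$
By (a), $\sum_{y\in G}|B_y(\beta)|\le|X|\,|Y|/E\le Zm|Y|$. So $\mu_y(\beta)$ has average at most $2Z$ over $G$, and Markov's inequality gives $G_0$.

Given $G_j$, write $R'=R_{j+1}$ and $W'=B_q^\circ(1+R')\subseteq X$. By (4),
$$|B_y(\lambda R_j)|\le cK_jm\quad\text{for all }y\in G_j.\tag{5}$$

We claim that $|W'|\le2cK_jm$. If $R'\le\lambda-1$, then $W'\subseteq W$ and this is clear. Otherwise $R'+2\le\lambda R_j$. For any $y\in G_j$, property (b) then places all but $Zm$ points of $W'$ in $B_y(\lambda R_j)$, and the claim follows from (5).

Next, any point $z$ lies in $B_y(R')$ for at most $cK_jm$ points $y\in G_j$. This follows from (5), since these $y$ are within distance $2R'\le\lambda R_j$ of each other. By (b), each $B_y(R')$ has at most $Zm$ points outside $W'$. So the average of $\mu_y(R')$ over $G_j$ is at most
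$$Z+\frac{2cK_jm\cdot cK_jm}{m\,|G_j|}\le Z+2^{j+3}ZK_j^2\le K_{j+1}/2,$$
where we used $|G_j|\ge2^{-j-2}Em$. Markov's inequality gives $G_{j+1}$.

Now take $y\in G_J$. Since $Y\subseteq B_y(4)$, we get $E<\mu_y(4)\le cK_J$, that is, $c<ZK_J$. The recurrence gives $ZK_J=O_\lambda(Z^{2^{J+1}})=O_\lambda(\sqrt c)$, a contradiction for large $c$. □

### 5.3 The exponent 8/5

Near ratio 3, a sharper argument matches Theorem 12.

**Theorem 15**
*On sets with rate $c$ at any ratio $\lambda\ge2.98$,* SEARCH *with $\beta=0.99$ uses $O(c^{8/5}(\rho+\log n))$ probes with high probability.*

**Proof:** Rate $c$ at a ratio implies rate $c$ at all smaller ratios, so take $\lambda=2.98$. Let $E=16c^{8/5}$, and suppose that a core $G$ exists. We first derive two rules.

*Packing rule.* Let $F\subseteq G$ satisfy $\mu_{y'}(\beta)\ge\tau$ for all $y'\in F$. Then for all $y\in F$ and $R>0$,
$$\mu_y(R+\beta)\ge E\tau\cdot\nu(F\cap B_y(R)).$$
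Indeed, the balls $B_{y'}(\beta)$ with $y'\in F\cap B_y(R)$ lie in $B_y(R+\beta)$, and by (a) they cover no point more than $|Y|/E$ times.

*Sharing rule.* Let $F\subseteq G$, $R\le1.98$, $\delta>0$ and $v\ge2c^{7/5}$. Then all $y\in F$, except for a set of $\nu$-measure at most $\delta$, satisfy
$$\mu_y(\lambda R)\ge v\quad\Longrightarrow\quad\nu(F\cap B_y(2R))\ge\frac{\delta v}{2c^2}.$$
To prove this, note that $B_z(R)\subseteq B_y(2R)$ whenever $y\in B_z(R)$. Hence
$$\sum_{y\in F}\frac{|W\cap B_y(R)|}{|F\cap B_y(2R)|}\ \le\ \sum_{z\in W}\ \sum_{y\in F\cap B_z(R)}\frac1{|F\cap B_z(R)|}\ \le\ cm.$$
At most $\delta|Y|$ terms on the left exceed $cm/(\delta|Y|)$, and these are the exceptions. Consider any other $y$ with $\mu_y(\lambda R)\ge v$. Since $v>c$, (4) gives $\mu_y(R)\ge v/c\ge2c^2/E$. Since $R+1\le\lambda$, property (b) puts at least half of $B_y(R)$ in $W$. So the numerator for $y$ is at least $vm/(2c)$, and the rule follows.

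For $w=4,8,16,\dots$ define
$$F_w=\{y\in G:\ \mu_y(\beta)\ge w^2c^{1/5}\}.$$
We prove by induction that $\nu(F_w)\ge\frac14+\frac1{2w}$. As $S$ is finite, $F_w$ is empty for large $w$, so this is a contradiction. We use the inequalities
$$1.68\lambda\ge4.99,\qquad1.46\lambda\ge4.35,\qquad\beta\lambda\ge2.92.$$

For the base case, every $y\in G$ has $\mu_y(4)\ge16c^{8/5}$. Apply the sharing rule to $G$ with $R=1.46$ and $\delta=1/8$. Outside a set of measure $1/8$, we get $\nu(G\cap B_y(2.92))\ge c^{-2/5}$. Since $|Y|>Em$, this implies $\mu_y(2.92)\ge16c^{6/5}$, and (4) gives $\mu_y(\beta)\ge16c^{1/5}$. Thus $\nu(F_4)\ge3/8$.

For the inductive step, take $F=F_w$, $\tau=w^2c^{1/5}$ and $\delta=1/(8w)$. Every $y\in F$ has $\nu(F\cap B_y(4))=\nu(F)\ge1/4$. If $y$ avoids two exceptional sets of measure at most $\delta$ each, we obtain in turn
$$\begin{aligned}
\mu_y(4.99)&\ge4w^2c^{9/5}&&\text{by packing, with }R=4,\\
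\nu(F\cap B_y(3.36))&\ge\tfrac14\,w\,c^{-1/5}&&\text{by sharing, with }R=1.68,\\
\mu_y(4.35)&\ge4w^3c^{8/5}&&\text{by packing, with }R=3.36,\\
\nu(F\cap B_y(2.92))&\ge\tfrac14\,w^2c^{-2/5}&&\text{by sharing, with }R=1.46,\\
\mu_y(2.92)&\ge4w^2c^{6/5}&&\text{because }|Y|>Em,\\
\mu_y(\beta)&\ge(2w)^2c^{1/5}&&\text{by (4).}
\end{aligned}$$
So $\nu(F_{2w})\ge\nu(F_w)-2\delta\ge\frac14+\frac1{4w}$, which completes the induction. Hence no core exists, and Lemmas 13 and 3 give the theorem. □

## 6. CONCLUSION

We have located the limits of sampling in growth-restricted metrics. Under smooth growth, no algorithm improves its worst-case probe bound by more than a factor $O(D)$. Under a single constraint at a ratio between $1+\sqrt2$ and 3, pruning saves a power of the rate, and just below 3 the optimal exponent is $8/5$.

We have not determined $\alpha(\lambda)$ for $1+\sqrt2\le\lambda<2.98$, or for general $\lambda<\sqrt3$. We also do not know whether it takes infinitely many values between $1+\sqrt2$ and 3.

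Our algorithm stores all pairwise distances and spends polynomial time choosing each probe. Can the exponent $8/5$ be attained in total running time, with near-linear space and the dynamic updates that metric skip lists support?
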